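# A Smoothed Analysis of Incentivized Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

Small random perturbations of the contexts let the greedy algorithm learn in linear contextual bandits. When each arm has its own parameter vector, however, the known guarantees require a warm start of forced exploration. We ask what can be learned when nobody can be forced: every action is taken by a myopic Bayesian agent, and the algorithm may only give advice. We determine the optimal regret. For every prior, and every oblivious adversary whose contexts are perturbed at scale $\sigma$, there is an exactly incentive-compatible algorithm with Bayesian regret $\tilde O(\sqrt T/\sigma+T^{2/3}/\sigma^{1/3})$, up to a factor polynomial in the dimension and the number of arms. Both terms are necessary. The bound needs no warm start, payments, or explorability assumption, and its constants do not depend on the prior. Perturbation without advice and advice without perturbation both leave linear regret.

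## 1 Introduction

Many learning systems do not act on their own. A credit model advises a loan officer, a risk score advises a judge, and a clinical database advises a physician. The person who acts cares about the case in front of her, and the system sees an outcome only for the action she takes. If she is shown all the data, she acts greedily. An action that looks poor at first may then never be tried.

Kannan, Morgenstern, Roth, Waggoner and Wu (2018) asked whether this failure survives small Gaussian perturbations of the contexts. When all arms share one linear reward function, it does not. When each arm has its own reward function, it does, unless the learner is given a *warm start* of samples from every arm. But a warm start is exactly what myopic decision makers refuse to supply.

The system has one other instrument. It can keep its data private and issue recommendations that are in each agent's interest to follow. This is the subject of *incentivized exploration* (Kremer, Mansour and Perry, 2014; Che and Hörner, 2018). Its guarantees depend on the prior, and necessarily so: for some priors, no such policy ever gets the best arm tried.

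So neither perturbation nor advice overcomes myopia alone. Do they overcome it together, for every prior, and at what cost?

### 1.1 Our Results

We study the multiple parameter setting of Kannan et al., with $k$ arms, $d$ dimensions and $T$ rounds, in their low perturbation regime. The parameters come from an arbitrary joint prior. An algorithm is *Bayesian incentive compatible* (BIC) if every agent, knowing her own contexts and her place in line, finds it optimal to follow its recommendation.

1. **Every prior can be learned** (Theorem 4.1). There is a BIC algorithm with Bayesian regret
$$\tilde O\left(\frac{k^3d\sqrt T}{\sigma}+\frac{k^{3/2}\sqrt d\;T^{2/3}}{\sigma^{1/3}}\right).$$

2. **This is optimal in $T$ and $\sigma$** (Theorem 5.1). For fixed $k$ and $d$, the minimax regret of BIC algorithms is
$$\tilde\Theta\left(\min\left\{T,\ \frac{\sqrt T}{\sigma}+\frac{T^{2/3}}{\sigma^{1/3}}\right\}\right).$$
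It is linear until $T\approx\sigma^{-2}$, grows like $\sqrt T$ until $T\approx\sigma^{-4}$, and grows like $T^{2/3}$ for the rest of the regime.

3. **The exponent $2/3$ comes from small parameters** (Theorem 4.2). If $\|\beta_i\|\ge\rho$ for every arm, a BIC algorithm has regret $\tilde O(k^3d\sqrt T/(\sigma^2\rho))$. This is the dependence on $T$ and $\sigma$ that Kannan et al. obtain with a warm start.

The method also gives a tight result for unperturbed contexts. With a total expected subsidy of $\varepsilon$ paid to the agents, the optimal regret is $\tilde\Theta(\min\{T,\sqrt{T\ln(1/\varepsilon)}\})$ (Corollary 3.1 and Theorem 5.2).

Our model is narrower than that of Kannan et al. in three ways. Regret is averaged over the prior, reward noise is Gaussian, and the adversary commits publicly to its context distributions. Some restriction on the adversary is needed, since an adaptive one forces linear regret (Theorem 5.2). Our upper bounds come from a minimax argument, and we make no claim of computational efficiency.

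### 1.2 Related Work

The closest work is that of Kannan et al. (2018), from whom we take the perturbation model and the margin argument behind Lemma 4.2. Sivakumar, Wu and Banerjee (2020) sharpen their bounds, with a warm start that scales as $\sigma^{-4}$. Bastani, Bayati and Khosravi (2021) analyze the greedy algorithm under a diversity condition on i.i.d. contexts. Raghavan, Slivkins, Vaughan and Wu (2023) study its Bayesian regret in the perturbed single parameter setting.

Mansour, Slivkins and Syrgkanis (2020) give BIC algorithms with optimal dependence on $T$ and prior-dependent constants. Mansour, Slivkins, Syrgkanis and Wu (2022) and Immorlica, Mao, Slivkins and Wu (2019) compete only with those actions that can be explored. For independent priors, Sellke and Slivkins (2023) collect a warm start by making the probability of exploration grow exponentially. That idea is the intuition behind our bounds. For linear bandits, Sellke (2023) shows that Thompson sampling is BIC after a warm start under geometric assumptions, and that collecting the warm start can take exponential time. Schiffer and Sellke (2025) collect it in polynomial time when the action set is a ball and the prior is not confined to a half-space. Ramalingam, Bastani and Roth (2026) obtain approximate incentive compatibility from swap regret, assuming explorability and uncertain arrival times. Frazier, Kempe, Kleinberg and Kleinberg (2014) study payments. We know of no published bound for exactly BIC algorithms that is sublinear uniformly over priors.

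Our proof borrows several tools. Papanastasiou, Bimpikis and Savva (2018) treat incentivized exploration as a linear program. Reading the multipliers of obedience constraints as a Markov chain on actions goes back to Hart and Schmeidler (1989); see also Blum and Mansour (2007). Inequality (4) below adapts the analysis of Thompson sampling by Russo and Van Roy (2016). The new steps are to run that Markov chain for a carefully chosen finite time, and to certify incentives by exponentially tilting the prior.

## 2 Model and Preliminaries

There are $k\ge2$ arms. The parameter $\beta=(\beta_1,\dots,\beta_k)$ is drawn from a prior, of which we assume only that $\beta_i\in\mathbb R^d$ and $\|\beta_i\|\le1$. In round $t$, contexts $x^t=(x_1^t,\dots,x_k^t)$ arrive. The algorithm recommends an arm $i^t$ and observes $\beta_{i^t}\cdot x^t_{i^t}$ plus independent $\mathcal N(0,1)$ noise. Write $f(\beta,x)=(\beta_i\cdot x_i)_{i\le k}$ and $f^t=f(\beta,x^t)$. The regret of an algorithm $\mathcal A$ is
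$$\mathrm{Regret}(\mathcal A)=\sum_{t=1}^T\mathbb E\left[\max_if_i^t-f^t_{i^t}\right].$$

### 2.1 Perturbed Adversaries

The adversary fixes in advance, for each round, a distribution over tuples $(\mu_1^t,\dots,\mu_k^t)$ with $\|\mu_i^t\|\le1$. The tuples are drawn independently of each other and of $\beta$. This covers every fixed sequence and every i.i.d. source. The contexts are $x_i^t=\mu_i^t+e_i^t$, with independent $e_i^t\sim\mathcal N(0,\sigma^2I)$.

Put $\ell=\ln(2Tkd)$. We work throughout in the *low perturbation regime*
$$\sigma\le c_0/\sqrt{d\ell},$$
where $c_0$ is a sufficiently small absolute constant. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and tildes hide powers of $\ell$.

Call $x$ *tame* if $\|x_i\|\le2$ for all $i$. Gaussian concentration gives $\mathbb P[\|e_i^t\|>1/2]\le e^{-20\ell}$. By Cauchy–Schwarz, contexts that are not tame contribute at most $1$ to the regret of any algorithm. In particular, regret never exceeds $5T$.

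### 2.2 Myopic Agents

The agent of round $t$ knows the prior, the adversary's distributions, the algorithm, $t$ and $x^t$. She does not see earlier rounds.

**Definition 1.** An algorithm is *BIC* if for all $t,i,j$, almost surely,
$$\mathbb E\left[(f_i^t-f_j^t)\,\mathbf 1\{i^t=i\}\mid x^t\right]\ge0 .$$
The *subsidy* of an arbitrary algorithm is
$$\sum_{t,i}\mathbb E\left[\max_j\mathbb E\left[(f_j^t-f_i^t)\mathbf 1\{i^t=i\}\mid x^t\right]\right].$$

The subsidy is the expected total payment needed to make all agents obey. It is zero exactly for BIC algorithms.

Let $\mathcal H^t$ be the history before round $t$, including the algorithm's coins, and let $m_i^t=\mathbb E[\beta_i\mid\mathcal H^t]$. A recommendation is *greedy* if it maximizes $m_i^t\cdot x_i^t$. The algorithm *Greedy* always recommends greedily. It is BIC, and it describes what agents do when all data are public.

### 2.3 Proof Approach and Key Lemmas

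The following heuristic explains the rate. Suppose that with a tiny probability the algorithm has evidence that a neglected arm is better by $\delta$. Good advice in that event pays for exploration in others. The probability of being informed can then double every $\delta^{-2}$ rounds.

The perturbations supply the initial probability. With probability about $e^{-B^2/\sigma^2}$, an agent willingly tries the arm on a context of size $B\ge1$. With further probability about $e^{-1/(B\delta)^2}$, her reward is extreme enough to be convincing. The best choice of $B$ gives about $\exp(-\sigma^{-2}-(\sigma\delta)^{-1})$. Learning therefore takes $\delta^{-2}(\sigma^{-2}+(\sigma\delta)^{-1})$ rounds. Setting this equal to $T$ and computing $\delta T$ gives the rate.

This argument is hard to carry out directly for a general prior. Some arms cannot be recommended at all, nearly identical arms compete for the same evidence, and both effects change with the context. We therefore work with the dual problem.

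*Multipliers* $\lambda$ are bounded measurable functions $\lambda_{ij}^t(x)\ge0$. They define Laplacian matrices $\mathcal L=\mathcal L^t(x)$ and a *surplus*:
$$(\mathcal Lu)_i=\sum_j\lambda^t_{ij}(x)(u_i-u_j),\qquad S(\mathcal A,\lambda)=\sum_t\mathbb E\left[(\mathcal L^t(x^t)f^t)_{i^t}\right].$$
An algorithm is BIC if and only if its surplus is nonnegative for all $\lambda$. A greedy recommendation always contributes nonnegatively to the surplus, conditionally on the history and contexts.

**Lemma 2.1.** *Let $\Lambda$ be a convex set of multipliers. Suppose that for each $\lambda\in\Lambda$, some algorithm has $\mathrm{Regret}(\mathcal A)-S(\mathcal A,\lambda)\le R$. Then one algorithm satisfies this for all $\lambda\in\Lambda$. If $\Lambda$ contains all multipliers, that algorithm is BIC and has regret at most $R$.*

We also need the fact that every algorithm learns to predict the rewards of the arms it plays.

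**Lemma 2.2.** *For every algorithm,*
$$\sum_t\mathbb E\left[\mathbf 1\{x^t\text{ tame}\}\left((\beta_{i^t}-m^t_{i^t})\cdot x^t_{i^t}\right)^2\right]\le H:=2k\,(4+d\ln(1+T)).$$
*The same bound holds for the sum over $t>t_0$, conditioned on any event in $\mathcal H^{t_0+1}$.*

Both proofs use standard arguments and appear in Appendix A.

## 3 A Regret Framework for Incentive Constraints

In this section we fix $\lambda$ and look for an algorithm that makes $\mathrm{Regret}-S$ small. Equivalently, we face a bandit problem in which arm $i$ pays $((I+\mathcal L)f)_i$ but reveals only a noisy copy of $f_i$. The multipliers can be arbitrarily large. Everything in this section also holds for $\sigma=0$.

### 3.1 Diffusing a Recommendation

Consider the continuous-time Markov chain on arms that jumps from $i$ to $j$ at rate $\lambda_{ij}$. Its transition matrices are $e^{-\tau\mathcal L}$. For $s>0$, let $P_s=(I+s\mathcal L)^{-1}$. Then
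$$P_s^n=\int_0^\infty e^{-s\tau\mathcal L}\,\frac{\tau^{n-1}e^{-\tau}}{(n-1)!}\,d\tau$$
is a stochastic matrix, and
$$sP_s\mathcal L=I-P_s,\qquad s\frac{d}{ds}P_s=-(P_s-P_s^2).\tag{1}$$

We write distributions over arms as row vectors. Playing from $q$ pays $q(I+\mathcal L)f$, which in general depends on arms that $q$ never samples. Applying $P_s$ three times removes this difficulty.

**Lemma 3.1.** *Let $\pi$ be a distribution over arms and $s\le1$. Put $q=\pi P_s^3$ and $u=q(I+\mathcal L)$. Then $u_i^2\le2q_i/s^2$ for every $i$.*

*Proof.* Let $\tau$ have density $\tau^2e^{-\tau}/2$, and put $X=(\pi e^{-s\tau\mathcal L})_i\in[0,1]$. Then $q_i=\mathbb EX$ and $(\pi P_s^2)_i=\mathbb E[2X/\tau]$. By (1), $u=q+s^{-1}\pi(P_s^2-P_s^3)$, so
$$u_i=\mathbb E\left[\left(1+s^{-1}(2/\tau-1)\right)X\right].$$
The variable $2/\tau$ has mean $1$ and variance $1$. Cauchy–Schwarz gives $u_i^2\le(1+s^{-2})\,\mathbb EX^2\le2q_i/s^2$. ∎

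Next we show that the chain moves on only a few time scales, however large its rates are. Let $\|\cdot\|_\infty$ denote the largest absolute row sum of a matrix.

**Lemma 3.2.** *There is a set of at most $k-1$ real numbers such that, if $\ln s$ is at distance $z$ from this set, then $\|P_s-P_s^2\|_\infty\le2k^2e^{-z}$.*

*Proof.* We use one consequence of the matrix-forest theorem (Chebotarev and Agaev, 2002): the entries of the adjugate of $I+s\mathcal L$ are polynomials in $s$, of degree at most $k-1$, with nonnegative coefficients. Each row of the adjugate sums to the determinant, because $P_s$ is stochastic. Hence there are numbers $b_n\ge0$ and stochastic matrices $Q_n$ with
$$P_s=\sum_{n=0}^{k-1}w_nQ_n,\qquad w_n=\frac{b_ns^n}{\sum_jb_js^j}.$$

Take the set of breakpoints of $\max_n(\ln b_n+n\ln s)$, viewed as a function of $\ln s$. One index $n^*$ attains this maximum throughout $[se^{-z},se^z]$. Comparing terms at the two endpoints gives $w_n\le e^{-z}$ for $n\ne n^*$. With $\bar n=\sum_nnw_n$,
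$$s\frac{d}{ds}P_s=\sum_nw_n(n-\bar n)(Q_n-Q_{n^*}).$$
This has norm at most $2k^2e^{-z}$, and (1) completes the proof. ∎

### 3.2 General Result

A *benchmark* $\pi$ specifies a distribution $\pi^t(\beta,x)$ over arms for each round. It may depend on the true parameter. Its regret is defined as for an algorithm.

Let $\nu$ be the measure on pairs $(t,x)$ given by counting measure in $t$ and the law of $x^t$, restricted to tame $x$. Its total mass is at most $T$. For an integer $L\ge1$, put $s_0=2^{-L}$ and define the *leakage*
$$D(t,x)=\mathbb E_\beta\left[\pi^t(\beta,x)\,(I-P_{s_0}^2)\,f(\beta,x)\right].$$
Here $\mathbb E_\beta$ is over the prior, and $P_{s_0}$ is built from $\mathcal L^t(x)$. Leakage is the reward that the benchmark loses when the chain runs for the very short time $s_0$. We have $|D|\le4$, and by (1),
$$I-P_{s_0}^2=2s_0\,J\mathcal L,\qquad\text{where }J=\tfrac12(P_{s_0}+P_{s_0}^2)\text{ is stochastic.}\tag{2}$$

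**Theorem 3.1.** *For all $\pi$, $\lambda$ and $L$, there is an algorithm with*
$$\mathrm{Regret}(\mathcal A)-S(\mathcal A,\lambda)\le\mathrm{Regret}(\pi)+\int D\,d\nu+O\left(k^2\ell^{3/2}\sqrt{dLT}\right).$$

*Proof.* We will assign a scale $s=s(t,x)\in[s_0,1]$ to each tame pair in advance. On a tame context, the algorithm samples $\tilde\beta$ from its posterior and recommends an arm drawn from $\pi^t(\tilde\beta,x)P_s^3$. On other contexts it is greedy, which adds at most $1$ to $\mathrm{Regret}-S$.

*The payoff of one round.* Fix $(t,x)$ and define
$$F(s)=\mathbb E_\beta[\pi^tP_s^2f],\qquad G(s)=\mathbb E_\beta[\pi^t(P_s^2-P_s^3)f].$$
By (1), $sF'(s)=-2G(s)$. Let $u(\beta)=\pi^t(\beta,x)P_s^3(I+\mathcal L)$. Again by (1),
$$\mathbb E_\beta[u(\beta)f(\beta,x)]=F(s)+(1/s-1)\,G(s).\tag{3}$$

The algorithm earns $u(\tilde\beta)f(\beta,x)$ instead. Condition on the history. Let $\bar f_i$ and $V_i$ be the posterior mean and variance of $f_i$, and let $\bar q_i$ be the probability of recommending $i$. Since $\beta$ and $\tilde\beta$ are conditionally i.i.d., Lemma 3.1 gives
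$$\mathbb E\left[(u(\beta)-u(\tilde\beta))f\right]=\sum_i\mathbb E\left[u_i(\beta)(f_i-\bar f_i)\right]\le\frac1s\sum_i\sqrt{2\bar q_iV_i}\le\frac1s\sqrt{2k\sum_i\bar q_iV_i}.\tag{4}$$
Let $\mathrm{err}(t,x)$ be the average of $\sum_i\bar q_iV_i$ over histories. Whatever scales we assign, Lemma 2.2 gives $\int\mathrm{err}\,d\nu\le H$. The context $x^t$ is independent of $(\beta,\mathcal H^t)$. So by (3), (4) and Jensen's inequality, the expected payoff at $(t,x)$ is at least
$$F(s)+(1/s-1)G(s)-s^{-1}\sqrt{2k\,\mathrm{err}(t,x)}.$$

*A scale for each accuracy.* For $\delta\ge1/T$, let $s_\delta(t,x)$ be the smallest $s\in[s_0,1]$ with $G(s)\ge\delta$, or $1$ if there is none. On $[s_0,s_\delta)$, Lemma 3.2 gives $G\le\min\{\delta,4k^2e^{-z}\}$. Therefore
$$F(s_0)-F(s_\delta)=2\int_{s_0}^{s_\delta}G(s)\frac{ds}s\le4k\int_0^\infty\min\{\delta,4k^2e^{-z}\}\,dz\le M\delta,$$
where $M=4k(1+\ln(4k^2T))$. In both cases of the definition, $(1/s_\delta-1)G(s_\delta)\ge(1/s_\delta-1)\delta$. At scale $s_\delta$, the payoff is thus at least
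$$F(s_0)-(M+1)\delta+\frac1{s_\delta}\left(\delta-\sqrt{2k\,\mathrm{err}(t,x)}\right).\tag{5}$$

*Making the last term pay for itself.* Let $C$ be a set of pairs on which $1/s_\delta\in[2^j,2^{j+1}]$, and suppose $\nu(C)\ge8kH/\delta^2$. By Cauchy–Schwarz, the integral over $C$ of the last term of (5) is at least
$$2^j\left(\delta\,\nu(C)-2\sqrt{2kH\,\nu(C)}\right)\ge0.\tag{6}$$

Put $\delta_r=2^r\sqrt{32kHL/T}$ for $r=0,1,\dots$, and let $U_0$ contain all tame pairs. At stage $r$, split $U_r$ into $L$ classes according to the dyadic range of $1/s_{\delta_r}$. On each class of mass at least $8kH/\delta_r^2$, assign the scale $s_{\delta_r}$. Let $U_{r+1}$ be the union of the other classes. Then
$$\nu(U_{r+1})\le8kHL/\delta_r^2=4^{-(r+1)}T,$$
so almost every pair receives a scale.

Now integrate (5), apply (6) to each assigned class, and use $F(s_0)=\mathbb E_\beta[\pi^tf]-D(t,x)$. We obtain
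$$\mathrm{Regret}-S\le\mathrm{Regret}(\pi)+\int D\,d\nu+1+(M+1)\sum_r\delta_r\,\nu(U_r).$$
The sum is at most $2\sqrt{32kHLT}$. Since $M=O(k\ell)$ and $H=O(kd\ell)$, the theorem follows. ∎

*Remark 1.* Linearity entered only through Lemma 2.2. The same proof gives an additive term $O(k\ell\sqrt{kHLT})$ for any bounded reward model whose cumulative squared prediction error is at most $H\ge1$.

When the multipliers are bounded, leakage is negligible.

**Corollary 3.1.** *For every prior and every $\varepsilon\in(0,1]$, even with $\sigma=0$, some algorithm has subsidy at most $\varepsilon$ and regret $O\big(k^2\ell^{3/2}\sqrt{dT\ln(2T/\varepsilon)}\big)$.*

*Proof.* Let $K=5T/\varepsilon$, and let $\Lambda$ consist of the multipliers with $\sum_j\lambda_{ij}^t(x)\le K$. Then $\sup_{\lambda\in\Lambda}(-S)$ is $K$ times the subsidy. Take $\pi$ to be the optimal arm and $L=\lceil\log_2(8KT)\rceil$. By (2), $|D|\le8Ks_0\le1/T$. Theorem 3.1 and Lemma 2.1 give an algorithm with $\mathrm{Regret}+K\cdot\text{subsidy}\le R$, where $R$ is the stated bound. If $R\le5T$, its subsidy is at most $\varepsilon$. Otherwise Greedy satisfies the claim. ∎

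## 4 The $\sigma$-Perturbed Adversary

Exact incentive compatibility requires us to handle multipliers of every size. Identity (2) suggests how. If leakage is large, then suitable evidence about $\beta$ earns a surplus of order $2^L$. It suffices for such evidence to arise with exponentially small probability, and the perturbations guarantee this.

In this section $\sigma>0$. We assume $T>kd$, since the bounds are trivial otherwise.

### 4.1 What Greedy Learns by Luck

Index the first $kd$ rounds by pairs $(i,n)\in[k]\times[d]$. In round $(i,n)$, let Greedy break ties in favor of arm $i$.

**Lemma 4.1.** *Let $B\ge1$, and let $v\in\mathbb R^{kd}$ satisfy $\|v\|\le e^{10\ell}$. There are an event $\mathcal E$, determined by Greedy's first $kd$ rounds and by coins that may be flipped afterwards, and a number $p\le1$ with*
$$\ln\frac1p=O\left(\frac{\|v\|^2}{B^2}+\frac{kd(B^2+k)}{\sigma^2}\right),$$
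*such that the following hold.*

*(a) For every $\beta$, we have $\frac14\,p\,e^{v\cdot\beta}\le\mathbb P[\mathcal E\mid\beta]\le2\,p\,e^{v\cdot\beta}$.*

*(b) If $v=0$, then $\mathbb P[\mathcal E\mid\beta]=p$. Moreover, given $\mathcal E$, the history determines vectors $Z_i=\beta_i+(\zeta_i+b_i)/B$ with $\zeta_i\sim\mathcal N(0,I)$ and $\|b_i\|\le1$.*

*Proof.* We apply two tests to each round $(i,n)$. Let $\mathcal E$ be the event that all tests pass.

*The context test.* Put $a=1/(2\sqrt{kd}\,(1+\|v\|))$, and let $\mathbf e_n$ be the $n$th basis vector. Let $\mathcal X$ be the set of contexts such that

- $\|x_i-\varsigma B\mathbf e_n\|\le a$ for some sign $\varsigma\in\{\pm1\}$, and
- $m_i^t\cdot x_i\ge0\ge m_j^t\cdot x_j$ for all $j\ne i$.

On $\mathcal X$, Greedy plays arm $i$.

The union of the two balls is symmetric about the origin. Its part with $m_i^t\cdot x_i\ge0$ therefore has volume at least $(a/\sqrt d)^d$. Given the adversary's choice, the density of $x_i$ there is at least $e^{-(B+2)^2/\sigma^2}$. Each other arm independently meets its condition with probability at least $\mathbb P[\mathcal N(0,1)\ge1/\sigma]\ge e^{-1/\sigma^2}$. So for every history,
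$$\mathbb P[x^t\in\mathcal X\mid\mathcal H^t]\ge p_0:=(a/\sqrt d)^d\,e^{-((B+2)^2+k)/\sigma^2}.$$
Since $d\ell=O(\sigma^{-2})$, we have $\ln(1/p_0)=O((B^2+k)/\sigma^2)$.

The test passes if $x^t\in\mathcal X$ and a coin of bias $p_0/\mathbb P[x^t\in\mathcal X\mid\mathcal H^t]$ lands heads. Given $\beta$ and the past, this has probability exactly $p_0$.

*The reward test.* Suppose the context test passed, and let $r$ be $\varsigma$ times the reward. Then $r\sim\mathcal N(\theta,1)$ with $|\theta-B\beta_{in}|\le a$. Put
$$z=v_{in}/B,\qquad\kappa=z^2+|z|\,(B+1+\sqrt{2\ell}).$$
The test passes with probability $\min\{1,e^{zr-\kappa}\}$. By a Gaussian change of measure, the average of this over $r$ is
$$e^{z\theta+z^2/2-\kappa}\;\mathbb E_{r\sim\mathcal N(\theta+z,1)}\left[\min\{1,e^{\kappa-zr}\}\right].$$
Under the shifted law, $zr\le\kappa$ with probability at least $1-e^{-\ell}$. The last expectation thus lies in $[1-\frac1{2kd},1]$. Also, $|z\theta-v_{in}\beta_{in}|\le a|z|$, and these errors sum to at most $1/2$ over all rounds.

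Multiplying over rounds proves (a), with $p=\prod_{i,n}p_0\,e^{z^2/2-\kappa}$. The bound on $p$ follows from $\kappa\le2z^2+(B+1+\sqrt{2\ell})^2$.

If $v=0$, every reward test passes, so $\mathbb P[\mathcal E\mid\beta]=p$. Each context test passes with the same probability whatever happened before it. Conditioning on $\mathcal E$ therefore leaves the signed reward noises i.i.d. standard normal. Taking $Z_{in}=r/B$ proves (b). ∎

### 4.2 Arbitrary Priors

Estimating $\beta$ to accuracy $\delta$ through part (b) would cost $\ln(1/p)\approx(\sigma\delta)^{-2}$. We need less. Surplus is linear in $\beta$, so it suffices to make a single linear function positive in expectation. The cheaper tilt of part (a) does this.

**Theorem 4.1.** *For every prior and every $\sigma$-perturbed adversary, there is a BIC algorithm with*
$$\mathrm{Regret}=O\left(\frac{k^3d\,\ell^{3/2}\sqrt T}{\sigma}+\frac{k^{3/2}\sqrt d\,\ell^{4/3}\,T^{2/3}}{\sigma^{1/3}}\right).$$

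*Proof.* Put $\delta=k^{3/2}\sqrt d\,\ell^{4/3}(\sigma T)^{-1/3}$, so that $\delta\ge1/T$. If $\delta>1$, Greedy satisfies the bound. Otherwise put
$$y=\delta^{-1}\ln(144k/\delta^2),\qquad B^2=1+\sigma y/\sqrt{kd}.$$
By Lemma 4.1, we can choose
$$L=O\left(\frac{k^2d}{\sigma^2}+\frac{\ell\sqrt{kd}}{\sigma\delta}\right)$$
so that $2^Lp\ge10T$ for every $v$ with $\|v\|\le4y$.

By Lemma 2.1, it suffices to bound $\mathrm{Regret}-S$ for each fixed $\lambda$. Let $\pi$ be the optimal arm. Call a tame pair $(t,x)$ *leaky* if $t>kd$ and $D(t,x)>2\delta$.

*Case 1: the leaky pairs have mass at most $1$.* Then $\int D\,d\nu\le4kd+4+2\delta T$. Theorem 3.1 gives
$$\mathrm{Regret}-S=O\left(kd+\delta T+k^2\ell^{3/2}\sqrt{dLT}\right).$$
Substituting $L$ and $\delta$ yields the stated bound.

*Case 2: the leaky pairs have mass more than $1$.* Fix a leaky pair, and let
$$h_i(\beta)=\left((I-P_{s_0}^2)f(\beta,x)\right)_i .$$
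We have $|h_i|\le4$ and $\mathbb E\max_ih_i>2\delta$. Hence some arm $i$ has $\mathbb P[h_i>\delta]\ge\delta/(4k)$. The function $h_i$ is linear, so $yh_i(\beta)=v\cdot\beta$ for a vector with $\|v\|\le4y$. Let $\mathcal E$ be the event of Lemma 4.1 for this $v$. Treating the positive and negative parts of $h_i$ separately gives
$$\mathbb E[h_i\mathbf 1_{\mathcal E}]\ge p\left(\frac14\cdot\frac{\delta}{4k}\cdot\delta e^{y\delta}-8\right)=p.$$

Consider the following algorithm. At a leaky pair, it applies the tests defining this $\mathcal E$ to its first $kd$ rounds, using fresh coins. If they pass, it draws its recommendation from row $i$ of $J$. In all other situations, including the first $kd$ rounds, it is greedy.

The history is independent of $x^t$, and greedy recommendations contribute nonnegatively. So by (2), the surplus at each leaky pair is at least
$$\frac{\mathbb E[h_i\mathbf 1_{\mathcal E}]}{2s_0}\ge\frac{2^Lp}2\ge5T.$$
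Thus $S\ge5T$, and $\mathrm{Regret}-S\le0$. ∎

*Remark 2.* On a typical run, none of the events of Lemma 4.1 occurs. Their role is to make early recommendations credible to an agent who cannot rule them out. As with every BIC guarantee, the recommendation is optimal given the agent's information. It need not be optimal given the algorithm's.

### 4.3 Parameters Bounded Away from Zero

Now suppose that $\|\beta_i\|\ge\rho>0$ for all $i$, almost surely. In this case a lucky start of limited accuracy is enough for Greedy to keep learning.

**Lemma 4.2.** *Let $\mathcal E$ be the event of Lemma 4.1 with $v=0$ and $B=C\ell/(\sigma\rho)$, for a large constant $C$. Conditioned on $\mathcal E$, Greedy's regret in rounds $t>kd$ is $O(\sqrt{HT})$.*

*Proof.* Condition on $\mathcal E$ throughout, and fix $t>kd$. Put $\alpha=\sigma/\sqrt\ell$ and $\psi_i(x)=|(\beta_i-m_i^t)\cdot x_i|$. Let $i^*$ be the optimal arm. Since $\mathbb Ef^t_{i^t}=\mathbb E\max_im_i^t\cdot x_i^t$, the regret of round $t$ is at most $\mathbb E\,\psi_{i^*}(x^t)$.

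*Predictions are accurate.* Fix a tame $x$ and let $Y=(Z_i-\beta_i)\cdot x_i$. Then $B|Y|\le2+2|N|$ for a standard normal $N$, so $\mathbb Ee^{B^2Y^2/32}\le2$. By Jensen's inequality, the same holds for $\mathbb E[Y\mid\mathcal H^t]$. Since $\psi_i(x)=|Y-\mathbb E[Y\mid\mathcal H^t]|$,
$$\mathbb P[\psi_i(x)\ge\alpha\rho/2]\le4e^{-(B\alpha\rho)^2/512}\le e^{-10\ell}.\tag{7}$$

*Optimal arms often win by a margin.* Fix $\beta$, the history, the adversary's choice and an arm $i$. Let $w=\beta_i/\|\beta_i\|$. Let $A_i$ be the set of contexts on which $i$ is optimal, $\|e_j\|\le1/2$ for all $j$, and $w\cdot e_i\le5\sigma\sqrt\ell$. By Cauchy–Schwarz, failures of the last two conditions contribute $O(1)$ to the regret over all rounds and arms.

Let $x'$ and $x''$ be obtained from $x$ by adding $\alpha w$ and $2\alpha w$ to $x_i$. Since $x=2x'-x''$,
$$\psi_i(x)\le2\psi_i(x')+\psi_i(x'').$$
For $x\in A_i$, the density at $x$ is at most $e^{12}$ times the density at either shifted point. Both shifted points lie in the set $W_i$ of tame contexts on which $i$ beats every other arm by at least $\alpha\rho$. A change of variables gives
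$$\mathbb E[\psi_i\mathbf 1_{A_i}]\le3e^{12}\,\mathbb E[\psi_i\mathbf 1_{W_i}].$$

On $W_i$, Greedy plays $i$ unless the event in (7) occurs for some arm. Its total regret is therefore
$$O\Big(1+\sum_{t>kd}\mathbb E\left[\mathbf 1\{x^t\text{ tame}\}\,\psi_{i^t}(x^t)\right]\Big).$$
By Lemma 2.2 and Cauchy–Schwarz, this is $O(\sqrt{HT})$. ∎

We now use this lucky run of Greedy as the benchmark.

**Theorem 4.2.** *If $\|\beta_i\|\ge\rho$ for all $i$ almost surely, there is a BIC algorithm with*
$$\mathrm{Regret}=O\left(\frac{k^3d\,\ell^{5/2}\sqrt T}{\sigma^2\rho}\right).$$

*Proof.* Take $\mathcal E$ as in Lemma 4.2. Choose $L=O(k^2d\ell^2/(\sigma^4\rho^2))$ so that $2^Lp\ge10T^2$. For $t>kd$, let $\pi^t(\beta,x)$ be the law of Greedy's arm given $\mathcal E$, $\beta$ and $x^t=x$. For $t\le kd$, let it be the optimal arm. Since $\mathcal E$ is independent of $\beta$, Lemma 4.2 gives $\mathrm{Regret}(\pi)=O(\sqrt{HT})$.

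Fix $\lambda$, and put $D_t=\mathbb E[D(t,x^t)\mathbf 1\{x^t\text{ tame}\}]$. If $D_t\le1/T$ for every $t>kd$, then $\int D\,d\nu\le4kd+1$. Theorem 3.1 then bounds $\mathrm{Regret}-S$ as required.

Otherwise, fix $t>kd$ with $D_t>1/T$, and run Greedy with one change. If $\mathcal E$ occurs and $x^t$ is tame, replace Greedy's arm $i$ in round $t$ by a draw from row $i$ of $J$. By (2), $S\ge pD_t/(2s_0)\ge5T$, so $\mathrm{Regret}-S\le0$. Lemma 2.1 completes the proof. ∎

## 5 Lower Bounds

We now show that both terms of Theorem 4.1 are necessary, even when the adversary makes the same choice in every round.

**Theorem 5.1.** *For all $k\ge2$, $d$, $T$ and $\sigma>0$ in the low perturbation regime, there is an instance on which every BIC algorithm has regret*
$$\Omega\left(\min\left\{T,\ \frac{\sqrt T}\sigma+\frac{T^{2/3}}{\sigma^{1/3}}\right\}\right).$$

The instance uses one coordinate and two arms. All other parameters are known to be zero. Fix $0<g\le1/100$. The means are $\mu_1=\mu_2=1$, and $\beta_1=3g$ is known. The parameter $\beta_2$ is equally likely to be $4g$ (state $+$) or $g$ (state $-$).

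Call a round *ordinary* if $(x_1,x_2)$ is within distance $1/100$ of $(1,1)$. A round fails to be ordinary with probability $\eta=e^{-1/(20000\sigma^2)}$. For small $c_0$, we have $T\sqrt\eta\le1/10$. In an ordinary round,
$$f_2-f_1\in[0.95g,\,1.05g]\ \text{ in state }+,\qquad f_2-f_1\le-1.96g\ \text{ in state }-.\tag{8}$$

Let $I_t$ indicate that round $t$ is ordinary and $i^t=2$. Put $N=\sum_t\mathbb E_+I_t$. If $N\le T/2$, then (8) shows that the regret is $\Omega(gT)$.

For the analysis, draw all rewards in advance, with independent noise for each arm. Let $\mathcal G_0$ reveal the algorithm's coins, all contexts, and all rewards except those of arm 2 in ordinary rounds. Let $\mathcal G_t$ also reveal the reward of every round $t'\le t$ with $I_{t'}=1$. Let $R_t$ be the likelihood ratio of state $-$ to state $+$ on $\mathcal G_t$. Then $I_t$ is $\mathcal G_{t-1}$-measurable.

The first lemma limits how fast exploration can grow.

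**Lemma 5.1.** *For every algorithm with subsidy at most $\varepsilon$, including when $\sigma=0$,*
$$N\le7e^{500g^2T}\left(\frac{\mathbb P_+[R_0<0.9]}{200g^2}+\frac{2\varepsilon}g\right).$$

*Proof.* Let $\varepsilon_t$ be the contribution of round $t$ to the subsidy. Considering the deviation from arm 2 to arm 1 in ordinary rounds, (8) gives
$$\mathbb E_+[I_tR_{t-1}]=\mathbb E_-I_t\le0.55\,\mathbb E_+I_t+2\varepsilon_t/g.\tag{9}$$

Put $A=1/(200g^2)$, $\Phi(z)=A(0.9-z)_+^2$ and $\gamma=1-2/A$. If $I_t=0$, then $R_t=R_{t-1}$. If $I_t=1$, then $R_t=R_{t-1}Y$. In state $+$, the factor $Y$ has conditional mean $1$ and variance $e^{(3gx_2)^2}-1\le10g^2$.

For $z\le1$, Taylor's theorem gives $\mathbb E\Phi(zY)\le\Phi(z)+0.05$. The same bound holds for $z>1$, because $\Phi$ is nonincreasing and $\Phi(1)=0$. Also,
$$(1-\gamma)\Phi(z)=2(0.9-z)_+^2\ge0.775-z.$$
It follows that
$$\Phi(R_{t-1})-\gamma\,\mathbb E_+[\Phi(R_t)\mid\mathcal G_{t-1}]\ge I_t\,(0.7-R_{t-1}).$$
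Multiply by $\gamma^{t-1}$, take expectations, sum over $t$, and apply (9). This gives
$$\mathbb E_+\Phi(R_0)\ge0.15\,\gamma^TN-2\varepsilon/g.$$
The lemma follows from $\Phi(z)\le A\mathbf 1\{z<0.9\}$ and $1/\gamma\le e^{500g^2}$. ∎

The second lemma limits the evidence that the perturbations provide for free.

**Lemma 5.2.** *For an absolute constant $c_1>0$,*
$$\mathbb P_+[R_0<0.9]\le4e^{-c_1L},\qquad\text{where }L=\max\{\sigma^{-2},(\sigma g)^{-1}\}.$$

*Proof.* We have $R_0=1$ unless some round is not ordinary. That has probability at most $T\eta\le\sqrt\eta$, which gives the bound with $\sigma^{-2}$.

For the other bound, let $W$ be the sum of $(x_2^t)^2$ over the rounds that are not ordinary. In such a round, $|x_2|\le101\|e\|$, where $e=(e_1,e_2)$. Since $\|e\|^2/\sigma^2$ is exponential with mean $2$,
$$\mathbb E\left[e^{\|e\|^2/(4\sigma^2)}\mathbf 1\{\|e\|>1/100\}\right]=2\sqrt\eta\le1/T.$$
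Hence $\mathbb E\exp\big(W/(202\sigma)^2\big)\le(1+1/T)^T\le3$, and
$$\mathbb P[W>\sigma/g]\le3e^{-1/(202^2\sigma g)}.$$

Given the contexts, $\ln R_0\sim\mathcal N(-V/2,V)$ with $V=9g^2W$. If $W\le\sigma/g$, then $V\le9g\sigma\le0.1$. The event $R_0<0.9$ then requires a deviation of at least $0.05$ from the mean. This has probability at most $e^{-1/(7200\sigma g)}$. ∎

*Proof of Theorem 5.1.* Choose a constant $c_2\le1/100$ with $500c_2^2\le c_1/2$, and set
$$g=c_2\min\left\{1,\ \max\left\{\frac1{\sigma\sqrt T},\ \frac1{(\sigma T)^{1/3}}\right\}\right\}.$$
Then $c_2^2\le g^2T\le c_2^2L$. Lemmas 5.1 and 5.2, with $\varepsilon=0$, give $N\le Tc_2^{-2}e^{-c_1L/2}$. For small $c_0$ this is at most $T/2$. The regret is therefore $\Omega(gT)$. ∎

The same instance shows that perturbation, private data and obliviousness are each needed.

**Theorem 5.2.**

*(a) For $\sigma=0$ and $0\le\varepsilon\le10^{-4}$, there is an instance on which every algorithm with subsidy at most $\varepsilon$ has regret $\Omega(\min\{T,\sqrt{T\ln(1/\varepsilon)}\})$. In particular, every BIC algorithm has regret $\Omega(T)$.*

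*(b) Throughout the low perturbation regime, there is an instance on which Greedy has regret $\Omega(T)$.*

*(c) Throughout this regime, an adaptive adversary with a publicly known strategy can force every BIC algorithm to have regret $\Omega(T)$.*

*Proof.* (a) Here $R_0=1$. Take $g=\frac1{100}\min\{1,\sqrt{\ln(1/\varepsilon)/T}\}$. Lemma 5.1 gives $N\le1400\,\varepsilon^{0.95}\sqrt T\le T/2$.

(b) Take $g=1/100$. With probability at least $0.9$, all rounds are ordinary. Greedy then never plays arm 2, whose parameter has prior mean $2.5g$.

(c) Take $g=1/100$. The adversary uses the means $(1,1)$ until arm 2 is first played, and $(0,0)$ afterwards. Let $q_t$ be the probability that round $t$ is ordinary and is the first round in which arm 2 is played. This event is independent of the state, so by (8) the conditional mean of $f_2-f_1$ on it is at most $-0.4g$.

The probability that round $t$ is ordinary and arm 2 was played earlier is at most $\eta$. Incentive compatibility therefore requires $0.4q_t\le1.05\eta$. So arm 2 is ever played with probability at most $4\eta T\le0.1$, and the regret is $\Omega(T)$. ∎

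## A Proofs from Section 2

*Proof of Lemma 2.1.* We use the following minimax theorem (Fan, 1953). Let $X$ be a compact convex subset of a Hausdorff topological vector space, and let $Y$ be a convex set. If $\phi:X\times Y\to\mathbb R$ is affine in each argument and continuous in the first, then $\min_X\sup_Y\phi=\sup_Y\min_X\phi$.

Describe an algorithm by the probabilities $y_t(i^{1:t}\mid x^{1:t},r^{1:t-1})$ that it plays the arms $i^{1:t}$ when fed these contexts and rewards. Regard these functions as elements of $L^\infty$ for the product of the context laws and standard Gaussian laws on rewards. They satisfy
$$y_0=1,\qquad y_t\ge0,\qquad\sum_{i^t}y_t=y_{t-1}.$$
Conversely, any such family defines an algorithm through the ratios $y_t/y_{t-1}$. Null sets do not matter, since the true reward laws have densities with respect to the reference laws.

These families form a convex, bounded, weak-\* closed set. It is compact by the Banach–Alaoglu theorem. For fixed $\lambda$, the quantity $\mathrm{Regret}-S$ is a sum of integrals of the $y_t$ against fixed integrable functions. It is therefore affine and weak-\* continuous in $y$. It is also affine in $\lambda$, so the minimax theorem gives the first claim.

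Suppose now that $\Lambda$ contains all multipliers. Taking $\lambda=0$ bounds the regret by $R$. Scaling any $\lambda$ to infinity shows that $S(\mathcal A,\lambda)\ge0$, so the algorithm is BIC. ∎

*Proof of Lemma 2.2.* Given the history, $(x^t,i^t)$ is independent of $\beta$. The posterior mean thus has squared error no larger than that of any other predictor. We compare it with ridge regression, using the recursion of Lai and Wei (1982).

Fix an arm $i$, and use only the tame rounds in which it is played. Let $V=4I+\sum xx^\top$ and $\hat\beta=V^{-1}\sum rx$, where the sums run over the contexts and rewards of those rounds so far. Put $\Delta=\hat\beta-\beta_i$. For a new context $x$ with reward noise $\xi$, put $a=x\cdot\Delta$ and $w=x^\top V^{-1}x\le1$.

The update adds $xx^\top$ to $V$ and $\xi x$ to $V\Delta$. By the Sherman–Morrison formula, it changes $\Delta^\top V\Delta$ by
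$$\frac{w\xi^2+2a\xi-a^2}{1+w}.$$
The conditional mean of this change is at most $\ln(1+w)-a^2/2$. The potential $\Delta^\top V\Delta$ is nonnegative and starts at a value of at most $4$. Moreover,
$$\sum\ln(1+w)=\ln\det(V_{\mathrm{final}}/4)\le d\ln(1+T).$$
Hence $\mathbb E\sum a^2\le2(4+d\ln(1+T))$, and we sum over arms.

Conditioning on an event in $\mathcal H^{t_0+1}$ changes neither the posterior means nor the laws of later contexts and noises. The same argument therefore applies to the rounds after $t_0$. ∎
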